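# What Mixing Buys in Manifold-Constrained Hyper-Connections

Claude

*Autonomous unpublished manuscript*

### Depth Kernels, a Logarithmic Gap at the Vertices, and Cascades for Positive Systems

*Preprint, January 2027*

**Abstract.** Manifold-constrained hyper-connections (mHC) mix $n$ residual streams with doubly stochastic matrices, and they read and write with nonnegative weights. We ask how many streams one class of static mixers needs to reproduce the layer-to-layer connections of another. First, mixing is worth a logarithmic factor. At depth $L$, permutation mixers need $\Theta(n\log(L/n))$ streams in the worst case to imitate $n$ doubly stochastic streams. Second, every time-varying positive linear system with $n$ states has an exact nonnegative triangular realization with at most $100\cdot5^n$ states, whatever its length. Third, as a consequence, double stochasticity has no cost that grows with depth. Mixers in an arbitrarily small neighborhood of the identity in the Birkhoff polytope imitate all nonnegative mixers, at a width independent of $L$. Fourth, mean-preserving isometric mixers are as expressive as unconstrained mixers, up to an additive constant in the width, and five isometric streams can require $\sqrt L$ nonnegative streams.

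**Keywords:** hyper-connections, expressivity, doubly stochastic matrices, positive realization, inhomogeneous Markov chains

## 1 Introduction

A residual network gives each block the sum of all earlier block outputs. Hyper-connections (Zhu et al., 2025) keep $n$ streams and mix them between layers. Each block then receives a weighted sum of the earlier outputs. We call the array of these weights the *depth kernel*. In mHC (Xie et al., 2026) the mixers are doubly stochastic, and the read and write weights are nonnegative.

Li, Sha, and Yang (2026, Proposition 3.4) place this design in a square:

$$
\begin{array}{ccc}
\mathfrak S_n&\subset&\mathcal O_1(n)\\
\cap&&\cap\\
\mathcal B_n&\subset&\mathcal C_n .
\end{array}
$$

The left column holds the permutations and the doubly stochastic matrices. The right column holds the isometries and the contractions that fix $\mathbf 1$. They compare the corners by their effect on norms: the top row preserves the differences between streams, and interior points of the bottom row contract them. Empirical studies also report that trained mixers are often close to the identity (Liu et al., 2026; Zhao et al., 2026). One might conclude that doubly stochastic mixing adds little.

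But a norm depends on the coordinates of the streams, and the blocks see only the depth kernel. We therefore ask a different question about the square. **How many streams does one corner need to reproduce the kernels of $n$ streams in another corner, and does this number grow with depth?**

**Contributions.** We decide the dependence on depth for every pair of corners, and also for general nonnegative mixers.

1. **The value of mixing (Section 3).** To replace $n$ doubly stochastic streams by unmixed streams, $n\log_2(L/n)+2n$ streams always suffice, and $\lfloor n/2\rfloor\log_2(L/n)$ can be necessary (Theorem 3.1). The hard network only averages pairs of streams.
2. **Cascades (Section 4).** Feedback between states can be removed from every time-varying positive linear system, at a cost independent of its length (Theorem 4.1). This is the main technical result.
3. **The cost of double stochasticity (Section 5).** At every depth, $100\cdot5^n$ doubly stochastic streams imitate $n$ nonnegative streams, with mixers arbitrarily close to the identity. For logits bounded by $M$, $O(n(M+\log n))$ streams suffice (Theorem 5.1).
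4. **Signed mixers (Section 6).** Isometric mixers attain the rank lower bound up to an additive constant. Nonnegative mixers can miss it by a factor of order $\sqrt L$ (Theorem 6.1).

Complete proofs are in Appendices C and D.

**Related work (more in Appendix A).** Zhu et al. (2025) express sequential and parallel arrangements of blocks as hyper-connections. Kimi Team (2026) describes residual designs by their depth kernels and observes that hyper-connections give semiseparable matrices. With unconstrained weights, the minimal width is a rank, by classical realization theory (Dewilde and van der Veen, 1998). The designs that we compare all obey this same rank bound, so it does not separate them. Triangular positive realizations are known for time-invariant systems, where they require real poles (O'Cinneide, 1991). Theorem 4.1 allows time dependence and has no spectral condition. We know of no earlier bound of this kind.

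## 2 Setting and notation

**Networks.** Let $u_0\in\mathbb R^{1\times d}$ be the embedded input. A network with $n$ streams and depth $L$ computes

$$
x_1=b_0u_0,\qquad u_t=\mathcal F_t(a_tx_t),\qquad x_{t+1}=H_tx_t+b_tu_t\quad(1\le t<L),
$$

and outputs $a_Lx_L$. The *mixers* $H_t$ are $n\times n$. The *gates* are the read-outs $a_t\in\mathbb R^{1\times n}$ and the write-ins $b_t\in\mathbb R^{n\times1}$. Gates are nonnegative unless we say otherwise. Mixers and gates depend on the layer but not on the input. We write $H_{t:s}:=H_{t-1}\cdots H_s$ and $H_{s:s}:=I$.

**Depth kernels.** The input of block $t$ is $\sum_{s<t}K_{t,s}u_s$, where

$$
K_{t,s}:=a_tH_{t:s+1}b_s\qquad(0\le s<t\le L).
$$

Thus networks with the same kernel compute the same function for every choice of blocks.

**Designs and width.** We write $\mathfrak S,\mathcal B,\mathcal O,\mathcal C$ for the four corners of the square, and $\mathcal N$ for all nonnegative square matrices. For such a design $\mathcal M$, the *width* $w_{\mathcal M}(K)$ is the least $n$ such that $K$ is a limit of kernels of $n$-stream networks with mixers in $\mathcal M$. We allow limits because Sinkhorn and sigmoid outputs fill only the interiors of their ranges. The *rank* of a kernel is

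$$
\operatorname{rk}K:=\max_{1\le p\le L}\operatorname{rank}\,(K_{t,s})_{t\ge p,\ s<p}.
$$

The following facts are immediate.

- **(F1)** For invertible $D_t$, the substitution $(a_t,H_t,b_t)\mapsto(a_tD_t,\ D_{t+1}^{-1}H_tD_t,\ D_{t+1}^{-1}b_t)$ preserves the kernel. In particular, permutation mixers and positive diagonal mixers can be replaced by $I$, and the gates stay nonnegative.
- **(F2)** In every design, we can add unused streams.
- **(F3)** $\operatorname{rk}K\le w_{\mathcal M}(K)$, because each block in the definition of the rank factors through the state $x_p$.

**Remark 2.1 (The conventions of mHC).** mHC bounds its gates from above. Scaling all gates down multiplies $K$ by one positive constant, which blocks with normalized inputs ignore. mHC also fixes $b_0=\mathbf 1$. We leave $b_0$ free. This amounts to one extra block that rewrites the embedding at a large scale.

## 3 The value of mixing

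Take two streams. At every layer, read the second stream, average the two streams, and write to the first with weight $2$. Each block then receives all earlier outputs except the latest one. This is the connection pattern of Ladder-Residual (Zhang et al., 2025). Interleaving $m$ copies gives the kernel

$$
\Lambda^m_{t,s}:=\begin{cases}1&\text{if }t-s\in\{2m,3m,4m,\dots\},\\0&\text{otherwise.}\end{cases}
$$

**Theorem 3.1 (Logarithmic gap).** *Let $n\ge2$, $L\ge2n$, and $m:=\lfloor n/2\rfloor$.*

*(a) If $w_{\mathcal N}(K)\le n$, then $w_{\mathfrak S}(K)\le n\log_2(L/n)+2n$.*

*(b) $\Lambda^m$ is the kernel of an $n$-stream network with doubly stochastic mixers. A network with permutation mixers whose kernel is entrywise within $1/(8L^2)$ of $\Lambda^m$ has at least $m\log_2(L/n)$ streams.*

*Proof sketch.* The connections that cross the middle layer factor through $n$ unmixed streams. The two halves share the other streams recursively, which gives (a). For (b), an unmixed stream cannot both store output $s$ and serve block $s+m$. A covering inequality then forces logarithmically many streams for each ladder. Different ladders cannot use one stream at the same time. ∎

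For $n=2$ the hard mixer is $\frac12\mathbf 1\mathbf 1^\top$. It has $\sigma_2=0$, so its horizon $1/(1-\sigma_2)$ is the shortest possible. Yet no fixed number of streams with permutation mixers replaces it at all depths. Averaging merges recent outputs with old ones, and a permutation cannot do this.

## 4 Cascades

A *chain* is a finite sequence $H=(H_0,\dots,H_{T-1})$ of $n\times n$ matrices. An *array* is a family $G=(G_{t,s})_{0\le s\le t\le T}$ of matrices of one size. A *cascade* of width $N$ for $G$ is a representation

$$
G_{t,s}=A_tZ_{t:s}B_s\qquad(0\le s\le t\le T),
$$

where all factors are nonnegative and each $Z_t$ is a lower triangular $N\times N$ matrix. Thus each state feeds only itself and later states, in an order that is the same at all times.

Let $c(G)$ be the least width of a cascade for $G$. For a chain, let $c(H)$ be this number for the array $(H_{t:s})$. Let $f(n)$ be the supremum of $c(H)$ over chains of entrywise positive $n\times n$ matrices, of all lengths, and let $f(0):=0$.

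**Theorem 4.1 (Cascade theorem).**

*(a) $f(n)\le100\cdot5^n$ for every $n$.*

*(b) Let $n\ge2$. Suppose that each $H_t$ is a positive row and column scaling of the entrywise exponential $\exp W_t$, where all entries of $W_t$ are in $[-M,M]$. Then $c(H)\le Cn(M+\log n)$ for an absolute constant $C$.*

Two stronger statements are false. Diagonal matrices $Z_t$ do not suffice, by Theorem 3.1(b). Also, a constant chain with a nonreal eigenvalue has no cascade with constant factors, because a triangular matrix has real eigenvalues.

The proof has two main steps. The first treats arrays that are almost constant. For them, a realization with signs is enough.

**Lemma 4.2 (Flat arrays).** *Let $G$ be an array of matrices with $q$ columns, with $G_{s,s}\ge0$. Suppose that for $s<t$ we have $G_{t,s}=A_tF_{t:s+1}B_s$, with real factors and $F_t\in\mathbb R^{n\times n}$, and that every entry of $G_{t,s}$ is within $9^{-n-1}$ of $1$. Then $c(G)\le2n+3+q$.*

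The second step finds flat arrays inside a Markov chain. For a column-stochastic $H$, let

$$
\kappa_r(H):=\max_{|S|=r}\ \sum_{|S'|=r}|\det H_{S',S}|,\qquad \kappa_{n+1}(H):=0.
$$

This number is in $[0,1]$ and is submultiplicative (Lemma C.3). If it is close to one, then $H$ keeps $r$ starting states almost perfectly distinguishable.

**Lemma 4.3 (Persistent modes).** *Let $1\le r\le n$ and $\varepsilon:=2^{-10n}$. Let $H$ be a chain of positive column-stochastic $n\times n$ matrices with*

$$
\kappa_r(H_{T:0})\ge1-\varepsilon^2,\qquad \kappa_{r+1}(H_t)\le\varepsilon\quad\text{for every }t.
$$

*Then $c(H)\le2^rf(n-r)+(2^r-1)(2n+6)$.*

*Proof sketch.* There are $r$ trajectories of distributions that stay almost disjoint. Follow the heaviest state of each one. After normalization, the return probabilities to such a sequence of states form a flat array. We split each path at its first and last visit to this sequence. This removes one state at every time and roughly doubles the width. ∎

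*Proof sketch of Theorem 4.1(a).* Start with $r=n$. Cut the chain whenever $\kappa_r$ of the current product falls below $1-\varepsilon^2$. Lemma 4.3 handles each piece, and all pieces share the same states. Now multiply the piece products in groups of $\varepsilon^{-3}$. This costs only $O(n\log(1/\varepsilon))$ states. Each step of the new chain has $\kappa_r\le\varepsilon$, so we can repeat with $r-1$. The process ends after $n$ rounds, for every $T$. ∎

## 5 The cost of double stochasticity

A doubly stochastic mixer cannot move mass in one direction only. But if one stream is stored at a much smaller scale than another, the return flow from the small stream is negligible. A cascade has one fixed order of states, so one choice of scales works for all layers.

**Theorem 5.1 (Universality near a vertex).** *Let $w_{\mathcal N}(K)\le n$, $N:=100\cdot5^n$, and $\gamma>0$. Then $K$ is a limit of kernels of $N$-stream networks whose mixers are positive, symmetric, and doubly stochastic, with*

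$$
\sum_t\|H_t-I\|_2\le\gamma .
$$

*In particular, at every depth,*

$$
w_{\mathcal N}(K)\le w_{\mathcal B}(K)\le100\cdot5^{\,w_{\mathcal N}(K)}.
$$

*If $K$ is the kernel of a network with mixers as in Theorem 4.1(b), then $N=O(n(M+\log n))$ suffices.*

The last case includes softmax mixers and truncated Sinkhorn mixers with bounded logits.

Theorems 3.1 and 5.1 show a discontinuity at the vertices. The identity itself loses a factor $\log L$, but every neighborhood of the identity loses a factor independent of $L$. Some extra streams are necessary, even on the whole polytope.

**Proposition 5.2 (The constraint has a cost).** *There is a kernel with $w_{\mathcal N}(K)\le2<w_{\mathcal B}(K)$.*

**Remark 5.3 (The horizon).** In Theorem 5.1, all singular values of every composite mixer are at least $1-\gamma$. Thus every static mHC network, whatever its horizon, is a limit of wider mHC networks with almost no collapse. This is consistent with the contraction bounds of Li et al. (2026), because the gates in our construction have very different scales. It shows that the mixers alone do not tell us whether a network uses mixing.

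## 6 Signed mixers

If the gates could have signs, the identity mixer would attain the rank bound (F3); see step ⟨1⟩2 in Appendix D.4. The next result shows that isometric mixers can supply these signs.

**Theorem 6.1 (Isometric mixers).**

*(a) For every nonnegative kernel $K$,*

$$
\operatorname{rk}K\le w_{\mathcal C}(K)\le w_{\mathcal O}(K)\le\max\{\operatorname{rk}K+2,\ 4\}.
$$

*(b) For every $L\ge5$ there is a nonnegative kernel with $w_{\mathcal O}(K)\le5$ and $w_{\mathcal N}(K)\ge\sqrt L$.*

*Proof sketch.* Add two large coordinates, one that is only read and one that is only written. Each read-out and the preceding write-in are then almost orthogonal. An isometry moves both into the nonnegative orthant and keeps the mean direction. Part (b) combines (a) with a known lower bound on nonnegative rank. ∎

We say that $\mathcal M$ *simulates* $\mathcal M'$ if $w_{\mathcal M}(K)$ is bounded by a function of $w_{\mathcal M'}(K)$, over all nonnegative kernels of all depths. Theorems 3.1, 5.1, and 6.1, together with (F3), determine this relation.

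**Corollary 6.2 (Three classes).** *Write $\sim$ for mutual simulation and $\succ$ for simulation in one direction only. Then*

$$
\mathcal C\sim\mathcal O\ \succ\ \mathcal N\sim\mathcal B\ \succ\ \mathfrak S .
$$

## 7 Conclusion

Three restrictions lead from unconstrained mixers to unmixed streams, and they have different costs in width. Nonnegativity can cost a power of the depth. Double stochasticity then adds a cost that is independent of depth. Removing the mixer costs a further logarithm of the depth in the worst case. Appendix E states the limits of these results and some open problems.

## AI use statement

An AI system produced the results and the text of this paper. The paper contains no experiments, and the proofs have not been machine-checked.

# Appendix

**Roadmap.** Appendix A credits the techniques. Appendix B states the known results that we use. Appendix C proves three elementary lemmas, and Appendix D proves the results of Sections 3–6. Appendix E is a discussion.

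## A More related work

**Realization theory.** Dao and Gu (2024) use the correspondence between time-varying systems and semiseparable matrices for sequence models. Invariant polytopes are the standard tool of positive realization (O'Cinneide, 1991; Benvenuti and Farina, 2004). Turakainen (1969) embeds a signed system as a small perturbation of a stochastic one. Lemma 4.2 uses both ideas, with a moving polytope that keeps the transitions triangular.

**Decompositions of long products.** The halving in Theorem 3.1(a) is the usual construction for interval product queries (Alon and Schieber, 1987). The bounded number of rounds in Theorem 4.1 is modeled on the factorization forests of Simon (1990). His theorem concerns finite semigroups, so it controls the zero patterns of products but not their values. Splitting paths at a first and last visit is state elimination (McNaughton and Yamada, 1960). Almost noncommunicating parts of an inhomogeneous Markov chain also appear in the asymptotic decomposition-separation theorem (Sonin, 2008).

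**Lower bounds.** The random-subset step in Theorem 3.1(b) is the standard proof of the covering lemma of Hansel (1964). The lower bound in Theorem 6.1(b) is a direct application of Fiorini et al. (2012).

## B Auxiliary results

**Theorem B.1 (Birkhoff, 1957).** *For a positive matrix, let $\Delta(H):=\max_{i,j,k,l}\log\frac{H_{ik}H_{jl}}{H_{jk}H_{il}}$. For positive $H$ and $H'$, $\Delta(HH')\le\tanh(\Delta(H)/4)\,\Delta(H')$.*

The *nonnegative rank* of a matrix is the least inner dimension of a factorization into two nonnegative matrices.

**Theorem B.2 (Yannakakis, 1991; Fiorini et al., 2012).** *For every $k\ge3$, the slack matrix of a generic convex $k$-gon is a nonnegative $k\times k$ matrix of rank $3$ and nonnegative rank at least $\sqrt{2k}$.*

## C Preliminary lemmas

The proofs use the step numbering of Lamport (1995). A label ⟨k⟩j names step $j$ at nesting level $k$. For a cascade, we call $B_s$ the write, $Z_t$ the transition, and $A_t$ the read.

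**Lemma C.1 (Sums and series).** *For arrays of compatible sizes:*

*(a) $c(G+G')\le c(G)+c(G')$, and $c((X_tG_{t,s}Y_s))\le c(G)$ for nonnegative $X_t,Y_s$.*

*(b) The array $(G*G')_{t,s}:=\sum_{p=s}^tG_{t,p}G'_{p,s}$ has a cascade of width $c(G)+c(G')$. Its first states evolve exactly as the cascade of $G'$.*

**Proof.**

⟨1⟩1. Part (a) holds.

*Proof:* Use block diagonal transitions for the sum. Absorb $X_t$ and $Y_s$ into the reads and writes.

⟨1⟩2. Q.E.D.

*Proof:* For (b), let $E_p:=\begin{pmatrix}I&0\\B_pA'_p&I\end{pmatrix}$. Use the write $\binom{B'_s}{0}$, the transition $\operatorname{diag}(Z'_t,Z_t)E_t$, and the read $(0\ \ A_t)E_t$. Each term of the resulting product uses the off-diagonal block of exactly one $E_p$ with $s\le p\le t$. This term is $G_{t,p}G'_{p,s}$. ∎

**Lemma C.2 (Coarsening).** *Let $H$ be a nonnegative $n\times n$ chain, and let $0=p_0<\dots<p_k\le T$. Let $I_j$ be the set of times $p_j\le t<p_{j+1}$, with $p_{k+1}:=T+1$. Let $\widehat H$ be the chain $(H_{p_{j+1}:p_j})_{0\le j<k}$. Then*

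$$
c(H)\le\max_jc(H|_{I_j})+n+c(\widehat H).
$$

*In particular, $c(H)\le3nh+c(\widehat H)$ if $\widehat H$ consists of the products of consecutive complete groups of $2^h$ matrices.*

**Proof.**

⟨1⟩1. The part of the array with $s$ and $t$ in the same interval has a cascade of width $\max_jc(H|_{I_j})$.

*Proof:* Pad the cascades of the intervals to one width. Join them with zero transitions.

⟨1⟩2. The remaining part has a cascade of width $n+c(\widehat H)$.

*Proof:* Let $(\widehat A,\widehat Z,\widehat B)$ be a cascade for $\widehat H$. Use states $(y,z)$ with $y\in\mathbb R^n$. For $s\in I_i$, write $H_{p_{i+1}:s}$ into $y$; write nothing if $i=k$. Inside an interval, the transition is the identity. The transition into time $p_{j+1}$ is

$$
(y,z)\mapsto(0,\ \widehat Z_jz+\widehat B_{j+1}y).
$$

For $t\in I_j$, read $H_{t:p_j}\widehat A_jz$. The result is $0$ if $i=j$. For $i<j$ it is $H_{t:p_j}H_{p_j:p_{i+1}}H_{p_{i+1}:s}=H_{t:s}$.

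⟨1⟩3. Q.E.D.

*Proof:* Add the two parts. For the last claim, cut at the even times. An interval with at most two times has a cascade of width $2n$, with one copy of $\mathbb R^n$ for each time. Thus one halving costs at most $3n$. Halve $h$ times. ∎

**Lemma C.3 (Exterior norms).** *Give $\bigwedge^r\mathbb R^n$ the $\ell_1$ norm of its standard basis.*

*(a) $\|\xi\wedge\zeta\|_1\le\|\xi\|_1\|\zeta\|_1$. For column-stochastic matrices, $\kappa_r(H)$ is the operator norm of $\bigwedge^rH$. It is submultiplicative and at most $1$, and $\kappa_1=1$.*

*(b) If $\mu,\nu$ are probability vectors and $o:=\sum_i\min(\mu_i,\nu_i)$, then $\|\mu\wedge\nu\|_1\le1-o^2$.*

**Proof.**

⟨1⟩1. Part (a) holds.

*Proof:* For the inequality, expand in the standard basis. An $\ell_1$ operator norm is the largest norm of a column. The columns of $\bigwedge^rH$ are wedges of $r$ probability vectors, and their entries are the minors of $H$. Finally, $\bigwedge^r$ is multiplicative.

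⟨1⟩2. Q.E.D.

*Proof:* For (b), let $\rho:=\min(\mu,\nu)$ entrywise. Then $\mu\wedge\nu=(\mu-\rho)\wedge\nu+\rho\wedge(\nu-\rho)$. The norm is at most $(1-o)+o(1-o)$. ∎

## D Proofs

### D.1 Proofs for Section 3

**Proof of Theorem 3.1.**

⟨1⟩1. Let $\phi(L)$ be the least number of streams with which nonnegative diagonal mixers realize the kernel of every $n$-stream nonnegative network of depth at most $L$. Then $\phi(L)\le L$ and $\phi(L)\le n+\phi(\lfloor L/2\rfloor)$.

*Proof:* For the first bound, give each write its own stream. For the second, let $p:=\lceil L/2\rceil$. If $s<p\le t$, then

$$
K_{t,s}=(a_tH_{t:p})(H_{p:s+1}b_s).
$$

Thus $n$ unmixed streams realize these entries, with zero gates for $s\ge p$ and for $t<p$. The entries with $t<p$ and the entries with $s\ge p$ form two kernels of depth at most $\lfloor L/2\rfloor$. They use the same further streams one after the other, with a zero mixer at layer $p$.

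⟨1⟩2. Part (a) holds.

*Proof:* Apply the recursion $\lceil\log_2(L/n)\rceil$ times, and then the first bound. This gives $\phi(L)\le n\log_2(L/n)+2n$. Nonnegative diagonal mixers are limits of positive diagonal mixers. Apply (F1), and take limits.

⟨1⟩3. Doubly stochastic mixers on $2m\le n$ streams realize $\Lambda^m$.

*Proof:* Form $m$ pairs of streams. Layer $t$ reads the second stream of pair $t\bmod m$, averages this pair, and writes to its first stream with weight $2$. It leaves the other streams unchanged. The write of layer $s$ contributes $(2,0)$ to its pair at time $s+m$, and $(1,1)$ afterwards.

⟨1⟩4. Let $R:=\lfloor L/m\rfloor-1$. Assume that $N$ streams with permutation mixers give a kernel within $1/(8L^2)$ of $\Lambda^m$. Then $N\ge m\log_2R$.

We may assume $N\le L$, because $m\log_2R\le L$. By (F1), the kernel is $\sum_ka_t(k)b_s(k)$ with nonnegative gates. We say that stream $k$ *serves* a pair $(t,s)$ with $s<t$ if $a_t(k)b_s(k)\ge1/(2L)$. A pair is served by some stream if and only if $\Lambda^m_{t,s}=1$.

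> ⟨2⟩1. If one stream serves $(t,s)$ and $(t',s')$, and the intervals $(s,t]$ and $(s',t']$ intersect, then $\Lambda^m_{t,s'}=\Lambda^m_{t',s}=1$.
>
> *Proof:* Both writes precede both reads. The numbers $a_t(k)b_{s'}(k)$ and $a_{t'}(k)b_s(k)$ are bounded by kernel entries, so they are less than $2$. Their product is at least $1/(4L^2)$. Thus each exceeds $1/(8L^2)$.
>
> ⟨2⟩2. For $0\le s<mR$, let $P_s$ be the set of streams that serve a pair with write $s$. Let $Q_s$ be the set of streams that serve a pair with read $s+m$. Then $P_s\cap Q_s=\emptyset$.
>
> *Proof:* The interval of every such pair contains $(s,s+m]$. A common stream would give $\Lambda^m_{s+m,s}=1$ by ⟨2⟩1.
>
> ⟨2⟩3. With $d_s:=|P_s|+|Q_s|$, we have $\sum_sd_s\ge mR\log_2R$.
>
> *Proof:* Fix a residue class modulo $m$. It contains $R$ indices. For $s<s'$ in this class, the pair $(s'+m,s)$ is served, so $P_s\cap Q_{s'}\ne\emptyset$. Let $X$ be a uniformly random set of streams. The events $\{P_s\subseteq X,\ Q_s\cap X=\emptyset\}$ are then disjoint within the class. By ⟨2⟩2 they have probabilities $2^{-d_s}$. Thus $\sum2^{-d_s}\le1$ over the class, and convexity gives $\sum d_s\ge R\log_2R$. Sum over the $m$ classes.
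>
> ⟨2⟩4. $\sum_sd_s\le NR$.
>
> *Proof:* Suppose that a stream is in $P_s\cup Q_s$ and in $P_{s'}\cup Q_{s'}$, with $0<|s-s'|<m$. It serves two pairs whose intervals contain $(s,s+m]$ and $(s',s'+m]$, so these intervals intersect. The pairs lie in different residue classes, which contradicts ⟨2⟩1. Thus each stream is counted for at most $R$ indices.
>
> ⟨2⟩5. Q.E.D.
>
> *Proof:* Compare ⟨2⟩3 and ⟨2⟩4.

⟨1⟩5. Q.E.D.

*Proof:* We have $R\ge2L/n-2\ge L/n$. Thus ⟨1⟩3, (F2), and ⟨1⟩4 give (b). ∎

### D.2 Proofs for Section 4

**Proof of Lemma 4.2.** Let $m:=n+1$. Add one constant coordinate to the realization and rename its factors, so that

$$
G_{t,s}=\mathbf 1\mathbf 1^\top+A_tF_{t:s+1}B_s\quad(s<t),\qquad F_t\in\mathbb R^{m\times m}.
$$

⟨1⟩1. For $1\le t\le T$ there are norms $\|\cdot\|_t$ on $\mathbb R^m$ with $\|F_tx\|_{t+1}\le\|x\|_t$ and $\|A_tx\|_\infty\le\|x\|_t$, such that every column of $B_s$ has $\|\cdot\|_{s+1}$-norm at most $9^{-m}$.

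*Proof:* For a sufficiently small $\zeta>0$, take

$$
\|x\|_t:=\max_{t\le t'\le T}\max\{\|A_{t'}F_{t':t}x\|_\infty,\ \zeta\|F_{t':t}x\|_\infty\}.
$$

⟨1⟩2. There are complete flags $\{0\}=X_0(t)\subset\dots\subset X_m(t)=\mathbb R^m$ with $F_tX_k(t)\subseteq X_k(t+1)$.

*Proof:* Given an ordered basis at time $t$, apply the QR factorization to its image under $F_t$.

⟨1⟩3. There are $v_k(t)\in X_k(t)$ with $\|v_k(t)\|_t\le1$ and $\operatorname{dist}_t(v_k(t),X_{k-1}(t))\ge\frac12$, such that either $F_tv_k(t)=v_k(t+1)$, or

$$
F_tv_k(t)=\lambda v_k(t+1)+w,\qquad0\le\lambda<\tfrac12,\quad w\in X_{k-1}(t+1),\quad\|w\|_{t+1}\le\tfrac32 .
$$

*Proof:* In finite dimension, $X_k(t)$ contains a unit vector at distance one from $X_{k-1}(t)$. Use such vectors at $t=1$. Let $\lambda$ be the distance of $F_tv_k(t)$ from $X_{k-1}(t+1)$. If $\lambda\ge\frac12$, set $v_k(t+1):=F_tv_k(t)$. Otherwise take a new unit vector at distance one, with the sign that makes $w:=F_tv_k(t)-\lambda v_k(t+1)$ lie in $X_{k-1}(t+1)$. Then $\|w\|_{t+1}\le1+\lambda$.

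⟨1⟩4. Let $y_k(t):=v_k(t)/(3\cdot9^{k-1})$ and $P_k(t):=\operatorname{conv}\{0,\pm y_1(t),\dots,\pm y_k(t)\}$. The unit ball of $X_k(t)$ is contained in $9^kP_k(t)$.

*Proof:* The case $k=0$ is trivial. Write a vector of the ball as $\beta v_k(t)+w$ with $w\in X_{k-1}(t)$. By ⟨1⟩3, $|\beta|\le2$, and so $\|w\|_t\le3$. By induction, the vector lies in $6\cdot9^{k-1}P_k(t)+3\cdot9^{k-1}P_{k-1}(t)\subseteq9^kP_k(t)$.

⟨1⟩5. Let $Y_t$ have the columns $y_m(t),-y_m(t),\dots,y_1(t),-y_1(t),0$. Then $F_tY_t=Y_{t+1}Z_t$ and $B_s=Y_{s+1}\widehat B_s$, where $Z_t$ and $\widehat B_s$ are column-stochastic and $Z_t$ is lower triangular.

*Proof:* By ⟨1⟩3 and ⟨1⟩4, $F_ty_k(t)$ equals $y_k(t+1)$ or lies in $\lambda y_k(t+1)+\frac12P_{k-1}(t+1)$. In both cases it is a convex combination of $y_k(t+1)$ and later columns. The same holds for $-y_k$. By ⟨1⟩1 and ⟨1⟩4, the columns of $B_s$ lie in $P_m(s+1)$.

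⟨1⟩6. Q.E.D.

*Proof:* The columns of $Y_t$ have norm at most one, so $\widehat A_t:=\mathbf 1\mathbf 1^\top+A_tY_t\ge0$. By ⟨1⟩5, $\widehat A_tZ_{t:s+1}\widehat B_s=G_{t,s}$ for $s<t$. Put $q$ new states $x$ before these $2m+1$ states $z$. Write the identity into $x$, use the transition $(x,z)\mapsto(0,Z_tz+\widehat B_tx)$, and read $G_{t,t}x+\widehat A_tz$. Here $Z_0$ and $\widehat A_0$ are zero. This is a cascade for $G$ of width $2n+3+q$. ∎

**Proof of Lemma 4.3.** Let $\delta:=2^n\varepsilon$, so that $n\varepsilon\le\delta$ and $n^2\delta\le\frac13$. Let $\{i_1,\dots,i_r\}$ attain the maximum in $\kappa_r(H_{T:0})$, and let $\mu^k_t:=H_{t:0}e_{i_k}$. Let $\ell^k_t$ be a state at which $\mu^k_t$ is largest. We call the sequence $(\ell^k_t)_t$ *lane $k$*. Because $\mu_s^k(\ell^k_s)\ge1/n$,

$$
H_{t:s}\,e_{\ell^k_s}\le n\mu^k_t\quad\text{entrywise, for }s\le t. \tag{1}
$$

⟨1⟩1. For all $t$, $\|\mu^1_t\wedge\dots\wedge\mu^r_t\|_1\ge1-\varepsilon^2$. For $j\ne k$, $\mu^j_t(\ell^k_t)\le\varepsilon$. In particular, the lanes are disjoint.

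*Proof:* By Lemma C.3(a), the norm is nonincreasing in $t$, and at $t=T$ it equals $\kappa_r(H_{T:0})$. It is also at most $\|\mu^j_t\wedge\mu^k_t\|_1$. By Lemma C.3(b), $\sum_i\min(\mu^j_t(i),\mu^k_t(i))\le\varepsilon$. Finally, $\mu^k_t(\ell^k_t)\ge1/n>\varepsilon$.

⟨1⟩2. For $s<t$, the vector $\xi:=H_{t:s}e_{\ell^k_s}-\mu^k_t$ satisfies $\|\xi\|_1\le4n^3\delta$.

> ⟨2⟩1. $\|\xi\wedge\mu^1_t\wedge\dots\wedge\mu^r_t\|_1\le\varepsilon$.
>
> *Proof:* This wedge is the image of $e_{\ell^k_s}\wedge\mu^1_s\wedge\dots\wedge\mu^r_s$ under $\bigwedge^{r+1}H_{t:s}$. The product $H_{t:s}$ has at least one factor. Apply Lemma C.3(a).
>
> ⟨2⟩2. $\xi=\sum_j\beta_j\mu^j_t+\rho$ for some real $\beta_j$ and some $\rho$ with $\|\rho\|_1\le\delta$.
>
> *Proof:* The matrix $[\mu^1_t\cdots\mu^r_t]$ has $\binom nr\le2^{n-1}$ maximal minors. By ⟨1⟩1, one of them, on a row set $S$, has absolute value $D\ge2^{-n}$. Choose $\beta$ so that $\rho$ vanishes on $S$. Replacing $\xi$ by $\rho$ does not change the wedge in ⟨2⟩1. For $i\notin S$, the coordinate of this wedge at $S\cup\{i\}$ is $\pm D\rho(i)$. Thus $D\|\rho\|_1\le\varepsilon$.
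>
> ⟨2⟩3. $\beta_*:=\max_j|\beta_j|\le3n^2\delta$.
>
> *Proof:* Let $j\ne k$. By (1) and ⟨1⟩1, $|\xi(\ell^j_t)|\le n\varepsilon\le\delta$. Evaluating ⟨2⟩2 at $\ell^j_t$ gives $|\beta_j|/n\le2\delta+\delta\beta_*$. The entries of $\xi$ sum to zero, so $|\beta_k|\le\delta+\sum_{j\ne k}|\beta_j|$. Hence $\beta_*\le n^2\delta(2+\beta_*)$. Use $n^2\delta\le\frac13$.
>
> ⟨2⟩4. Q.E.D.
>
> *Proof:* $\|\xi\|_1\le n\beta_*+\delta$.

For $0\le k\le r$, let $U^k_{t,s}(j,i)$ be the total weight of the paths from state $i$ at time $s$ to state $j$ at time $t$ that avoid lanes $1,\dots,k$, including at both endpoints. Thus $U^0_{t,s}=H_{t:s}$. For $k\ge1$, let $g^k_{t,s}:=U^{k-1}_{t,s}(\ell^k_t,\ell^k_s)$.

⟨1⟩3. $c(g^k)\le2n+4$.

*Proof:* Let $s<t$. Consider the paths from $\ell^k_s$ to $\ell^k_t$ that visit another lane, and split them at the first such visit, say $\ell^j_p$. The probabilities of these first visits sum to at most one. By (1) and ⟨1⟩1,

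$$
H_{t:p}(\ell^k_t,\ell^j_p)\le n\mu^j_t(\ell^k_t)\le\delta .
$$

Thus these paths have total weight at most $\delta$. With ⟨1⟩2 we get

$$
\left|\frac{g^k_{t,s}}{\mu^k_t(\ell^k_t)}-1\right|\le5n^4\delta=5n^42^{-9n}\le9^{-n-1}.
$$

The last inequality follows from $45n^4\le45^n$ and $45\cdot9\le2^9$. The chain with lanes $1,\dots,k-1$ deleted realizes $g^k$ with at most $n$ states. Apply Lemma 4.2 with $q=1$ to the normalized array, and then Lemma C.1(a).

⟨1⟩4. $c(U^{k-1})\le2c(U^k)+2n+6$.

Write $\ell_t:=\ell^k_t$, and let $(A,Z,B)$ be a minimal cascade for $U^k$. Define arrays of row vectors and of column vectors by

$$
\mathrm{In}_{s,s}:=e_{\ell_s}^\top,\qquad\mathrm{In}_{t,s}:=e_{\ell_t}^\top H_{t-1}U^k_{t-1,s}\quad(s<t),
$$

$$
\mathrm{Out}_{s,s}:=e_{\ell_s},\qquad\mathrm{Out}_{t,s}:=U^k_{t,s+1}H_se_{\ell_s}\quad(s<t).
$$

> ⟨2⟩1. $U^{k-1}=U^k+\mathrm{Out}*g^k*\mathrm{In}$.
>
> *Proof:* A path counted by $U^{k-1}$ either avoids lane $k$, or splits uniquely at its first and last visit to lane $k$.
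>
> ⟨2⟩2. $\mathrm{In}$ and $\mathrm{Out}$ have cascades of width $c(U^k)+1$. The first states of the cascade of $\mathrm{In}$ evolve as the cascade of $U^k$.
>
> *Proof:* For $\mathrm{In}$, use states $(z,y)$ with $y$ scalar. Write $B_s$ into $z$ and $e_{\ell_s}^\top$ into $y$. Use the transition $(z,y)\mapsto(Z_tz,\ e_{\ell_{t+1}}^\top H_tA_tz)$, and read $y$. For $\mathrm{Out}$, use states $(y,z)$ and write $1$ into $y$. Use the transition $(y,z)\mapsto(0,\ Z_tz+B_{t+1}H_te_{\ell_t}y)$, and read $e_{\ell_t}y+A_tz$.
>
> ⟨2⟩3. Q.E.D.
>
> *Proof:* By Lemma C.1(b), ⟨1⟩3, and ⟨2⟩2, the series in ⟨2⟩1 has a cascade of width at most $2c(U^k)+2n+6$. Its first states evolve as the cascade of $U^k$. Reading these states also with $A_t$ adds the term $U^k$, with no new states.

⟨1⟩5. Q.E.D.

*Proof:* Deleting all $r$ lanes leaves a chain of positive $(n-r)\times(n-r)$ matrices. Thus $c(U^r)\le f(n-r)$ by Lemma C.1(a). Apply ⟨1⟩4 for $k=r,\dots,1$. ∎

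**Proof of Theorem 4.1.**

⟨1⟩1. We may assume that all $H_t$ are column-stochastic.

*Proof:* Let $D_t:=\operatorname{diag}(\mathbf 1^\top H_{T:t})$. Then $D_{t+1}H_tD_t^{-1}$ is column-stochastic. This change preserves $c(H)$ by Lemma C.1(a), and it preserves the hypothesis of (b).

⟨1⟩2. Let $\varepsilon:=2^{-10n}$. For $0\le r\le n$, let $\psi_r$ be the supremum of $c(H)$ over positive column-stochastic $n\times n$ chains with $\kappa_{r+1}(H_t)\le\varepsilon$ for every $t$. Then $\psi_n=f(n)$ and $\psi_0=n$.

*Proof:* For $r=n$ the condition always holds. For $r=0$ it forces $T=0$, because $\kappa_1=1$.

⟨1⟩3. For $1\le r\le n$, $\ \psi_r\le\psi_{r-1}+2^rf(n-r)+(2^r-1)(2n+6)+91n^2$.

*Proof:* Take a chain in the class that defines $\psi_r$. Let $p_0:=0$. As long as possible, let $p_{j+1}$ be the first time $p\in(p_j,T]$ with $\kappa_r(H_{p:p_j})<1-\varepsilon^2$. Each interval $I_j$ of Lemma C.2 ends before this time, so Lemma 4.3 applies to it.

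Every matrix of the coarse chain has $\kappa_r<1-\varepsilon^2$. Multiply these matrices in groups of $2^{30n}=\varepsilon^{-3}$. Each product satisfies

$$
\kappa_r\le(1-\varepsilon^2)^{\varepsilon^{-3}}\le e^{-1/\varepsilon}\le\varepsilon .
$$

Thus the chain of products has $c\le\psi_{r-1}$. By Lemma C.2, the two coarsenings add at most $n+90n^2\le91n^2$ states.

⟨1⟩4. Part (a) holds.

*Proof:* Summing ⟨1⟩3 and using ⟨1⟩2 gives

$$
f(n)\le\sum_{r=1}^n2^rf(n-r)+2^{n+1}(2n+6)+91n^3 .
$$

The last two terms sum to $123$ for $n=1$ and to $808$ for $n=2$. After that, each grows by a factor less than $5$ per step. Thus their sum is at most $33\cdot5^n$. Since $\sum_{r\ge1}(2/5)^r=\frac23$, induction gives $f(n)\le(\frac{200}3+33)5^n\le100\cdot5^n$.

⟨1⟩5. Part (b) holds.

*Proof:* Scalings preserve $\Delta$, so $\Delta(H_t)\le4M$. By Theorem B.1 and $\tanh M\le1-e^{-2M}$, a product of at least $2^h$ matrices has

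$$
\Delta\le\Delta_h:=4M\exp\big(-(2^h-1)e^{-2M}\big).
$$

Choose $h=O(M+\log n)$ with $e^{\Delta_h}-1\le9^{-n-1}$. Let $\widehat H$ be the chain of products of $2^h$ matrices, and let $\mu_t:=\widehat H_{t:0}\mathbf 1/n$.

For $s<t$, the columns of $\widehat H_{t:s}$ are probability vectors, so the entrywise ratios of any two of them lie in $[e^{-\Delta_h},e^{\Delta_h}]$. Also, $\mu_t$ is a convex combination of these columns. Thus Lemma 4.2 applies to $\operatorname{diag}(\mu_t)^{-1}\widehat H_{t:s}$ with $q=n$. By Lemmas C.1(a) and C.2, $c(H)\le3nh+3n+3$.

⟨1⟩6. Q.E.D.

*Proof:* By ⟨1⟩4 and ⟨1⟩5. ∎

### D.3 Proofs for Section 5

**Proof of Theorem 5.1.**

⟨1⟩1. It suffices to treat an $N$-stream network with mixers $I+Y_t$, where $Y_t$ is strictly lower triangular and positive below the diagonal.

*Proof:* The set of kernels that satisfy the conclusion is closed. Thus we may assume that $K$ comes from positive $n\times n$ mixers. Theorem 4.1 gives $K_{t,s}=(a_tA_t)Z_{t:s+1}(B_{s+1}b_s)$, with the stated width in both cases. By another limit, we may assume that $Z_t$ is positive on and below the diagonal. By (F1) with positive diagonal $D_t$, we can make its diagonal equal to one.

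⟨1⟩2. Let $S:=\operatorname{diag}(\eta,\eta^2,\dots,\eta^N)$, $\ E_t:=SY_tS^{-1}+(SY_tS^{-1})^\top$, and

$$
H_t:=I+E_t-\operatorname{diag}(E_t\mathbf 1).
$$

For small $\eta>0$, the matrices $H_t$ are positive, symmetric, and doubly stochastic, and $\sum_t\|H_t-I\|_2\le\gamma$.

*Proof:* For $i>j$, $E_t(i,j)=E_t(j,i)=\eta^{i-j}Y_t(i,j)$. These entries are positive and tend to zero. The rows of the symmetric matrix $H_t$ sum to one.

⟨1⟩3. $S^{-1}H_tS\to I+Y_t$ as $\eta\to0$.

*Proof:* For $i>j$, the entry $(i,j)$ is $Y_t(i,j)$, and the entry $(j,i)$ is $\eta^{2(i-j)}Y_t(i,j)$. The diagonal tends to one.

⟨1⟩4. Q.E.D.

*Proof:* Let $a_t,b_s$ now denote the gates of the network in ⟨1⟩1. Use the mixers $H_t$ and the nonnegative gates $a_tS^{-1}$ and $Sb_s$. By ⟨1⟩3, the kernels converge. ∎

**Proof of Proposition 5.2.** Let $L=11$, $M_1:=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, and $M_2:=M_1^\top$. For $j=0,1,2$, layers $4j$ and $4j+1$ write $e_1$ and $e_2$, and layers $4j+2$ and $4j+3$ read $e_1^\top$ and $e_2^\top$. All other gates are zero. All mixers are $I$, except $H_3=M_1$ and $H_7=M_2$. Assume that the kernel of this network is a limit of two-stream doubly stochastic kernels.

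⟨1⟩1. Along this sequence there are nonnegative $2\times2$ matrices $A_j,B_j$ and $G_1,G_2\in\mathcal B_2$ with $A_jB_j\to I$ and $A_jG_jB_{j-1}\to M_j$.

*Proof:* Transport the two writes and the two reads of stage $j$ to time $4j+2$. They form $B_j$ and $A_j$. Let $G_j$ be the composite mixer from time $4j-2$ to time $4j+2$.

⟨1⟩2. After passing to a subsequence and relabeling the streams at these three times, there are positive diagonal $D_j$ with $D_j^{-1}G_jD_{j-1}\to M_j$.

*Proof:* Eventually $A_j$ is invertible, so we can choose $D_j$ with $A_jD_j$ column-stochastic. Then $D_j^{-1}B_j$ has the column sums of $A_jB_j$, so it is bounded. Subsequential limits of these two matrices are nonnegative and inverse to each other, and the first is column-stochastic. Thus they are permutation matrices. Relabel so that both are $I$, and apply ⟨1⟩1.

⟨1⟩3. Q.E.D.

*Proof:* The ratio $\chi(G):=G_{12}G_{21}/(G_{11}G_{22})$ is invariant under diagonal scalings. By ⟨1⟩2, $\chi(G_j)\to0$. In $\mathcal B_2$ this means $G_j\to I$, so $\chi(G_2G_1)\to0$. But ⟨1⟩2 also gives $\chi(G_2G_1)\to\chi(M_2M_1)=\frac12$, a contradiction. ∎

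### D.4 Proofs for Section 6

**Proof of Theorem 6.1.** Let $n:=\max\{\operatorname{rk}K+2,4\}$.

⟨1⟩1. $K$ has a realization with $n-2$ streams, real mixers, and real gates.

*Proof:* Let the state space at time $p$ be the column space of $(K_{t,s})_{t\ge p,\,s<p}$. The read-out takes the first coordinate, the mixer deletes it, and $b_s$ is the column $(K_{t,s})_{t>s}$. Choose bases and pad with zeros.

⟨1⟩2. For (a), it suffices to treat kernels $K_{t,s}=\langle\alpha_t,\beta_s\rangle$ with $\alpha_t,\beta_s\in\mathbb R^{n-2}$ and $K_{t,t-1}\ge0$.

*Proof:* Approximate the mixers of ⟨1⟩1 by invertible matrices. This does not change $K_{t,t-1}=a_tb_{t-1}$. Then use (F1) to replace the mixers by $I$.

⟨1⟩3. Let $\lambda:=\cos\frac\pi6+\sin\frac\pi6$. Every triple near $(\lambda,\lambda,0)$ with a nonnegative last entry equals $(\langle a,\mathbf 1\rangle,\langle b,\mathbf 1\rangle,\langle a,b\rangle)$ for nonnegative unit vectors $a,b\in\mathbb R^n$.

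*Proof:* Take

$$
a=(\cos\varphi,\sin\varphi,0,0),\qquad b=(\sin\theta,0,\cos\theta\cos\psi,\cos\theta\sin\psi),
$$

padded with zeros. At $(\varphi,\psi,\theta)=(\frac\pi6,\frac\pi6,0)$ the triple is $(\lambda,\lambda,0)$, and its Jacobian is triangular with nonzero diagonal. Apply the inverse function theorem. The last entry is $\cos\varphi\sin\theta$, so it is nonnegative only if $\theta\ge0$.

⟨1⟩4. Let $z:=(\lambda,\lambda,\sqrt{n-2\lambda^2},0,\dots,0)$, $\alpha'_t:=(R,0,\alpha_t)$, and $\beta'_s:=(0,R,\beta_s)$. For large $R$ there are orthogonal $O_t$ with $O_tz=\mathbf 1$, $O_t\alpha'_t\ge0$, and $O_t\beta'_{t-1}\ge0$.

*Proof:* We have $2\lambda^2<4\le n$ and $\|z\|_2=\|\mathbf 1\|_2$. Normalize $\alpha'_t$ and $\beta'_{t-1}$. As $R\to\infty$, their inner products with $z$ tend to $\lambda$. Their mutual inner product is nonnegative and tends to zero. By ⟨1⟩3, these two vectors and $z$ have the same Gram matrix as some $a,b,\mathbf 1$ with $a,b\ge0$. Triples with the same Gram matrix differ by an orthogonal map.

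⟨1⟩5. Part (a) holds.

*Proof:* Let $H_t:=O_{t+1}O_t^\top$, $a_t:=(O_t\alpha'_t)^\top$, and $b_s:=O_{s+1}\beta'_s$. The mixers are orthogonal and fix $\mathbf 1$, and the gates are nonnegative. The kernel is $\langle\alpha'_t,\beta'_s\rangle=K_{t,s}$. The other inequalities follow from (F3) and $\mathcal O\subset\mathcal C$.

⟨1⟩6. Part (b) holds.

*Proof:* Let $k:=\lceil L/2\rceil$. Place the matrix of Theorem B.2 at $k\le t<2k$, $0\le s<k$, and let all other entries of $K$ be zero. Then $\operatorname{rk}K=3$, so $w_{\mathcal O}(K)\le5$ by (a).

For an $N$-stream nonnegative network, this block has nonnegative rank at most $N$, because it factors through $x_k$. The same holds for limits of such kernels: scale the nonzero columns of the left factor to sum to one, drop the zero columns, and pass to a convergent subsequence. Thus $w_{\mathcal N}(K)\ge\sqrt{2k}\ge\sqrt L$.

⟨1⟩7. Q.E.D.

*Proof:* By ⟨1⟩5 and ⟨1⟩6. ∎

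## E Discussion

### E.1 Limits

The results concern static mixers and gates. They describe what a design can represent, and say nothing about what training finds.

The upper bounds on width allow gates whose scales differ by factors that grow with depth and accuracy. They are not statements about finite precision. The lower bound of Theorem 3.1 does not have this limitation: its hard network uses only the weights $0,\frac12,1,2$, and the bound tolerates an inverse-polynomial error.

The bound $100\cdot5^n$ settles the dependence on depth, but we do not know the correct dependence on $n$. At current depths, Theorem 3.1(a) gives the smaller number.

### E.2 Open problems

1. *Growth in the width.* Is $f(n)$ polynomial or exponential? The same question is open for the largest $w_{\mathcal B}(K)$ with $w_{\mathcal N}(K)\le n$.
2. *The constant of the logarithm.* For even $n$, the leading terms in Theorem 3.1 differ by a factor of two.
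3. *Bounded gates.* How do the widths change if the ratios between gate scales are bounded?
4. *Input-dependent mixers.* Our cascades use later mixers to choose earlier gates. Which simulations remain possible when each mixer is known only at its own layer?
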